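\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Res}{Res}

\title{A short proof of the QTT rank bound for the inverses\\ of band circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a complex $2^L\times 2^L$ circulant with first column
$(a_0,\dots,a_{m-1},0,\dots,0,a_{-n},\dots,a_{-1})^\top$.
Vysotsky and Rakhuba proved that the quantized tensor-train (QTT) ranks of $A^{-1}$ are at most $m+n$ if the symbol of $A$ has no zeros on the unit circle.
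We prove this bound for every invertible $A$ of this form by a single dimension count, without computing the inverse.
For invertible $A$ with $m\ge2$ and $a_{-n}a_{m-1}\ne0$, we also give short derivations of their formula for the entries of $A^{-1}$ and of an explicit QTT representation.
\end{abstract}

\section{Introduction}

The tensor-train decomposition~\cite{tt} writes each entry of a multidimensional array as a product of matrices, one for each index.
Its quantized version (QTT)~\cite{osel2010,khor2011} takes as indices the binary digits of the row and column numbers of a large matrix.
Let $N=2^L$, and write $i=\sum_{k=1}^L2^{L-k}i_k$ and $j=\sum_{k=1}^L2^{L-k}j_k$ with $i_k,j_k\in\{0,1\}$.
A \emph{QTT representation} of $B\in\mathbb{C}^{N\times N}$ with ranks $(r_1,\dots,r_{L-1})$ is an identity
\begin{equation}\label{eq:qtt}
B_{i,j}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_L(i_L,j_L),\qquad 0\le i,j<N,
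\end{equation}
where the \emph{cores} $G_k$ take values in $\mathbb{C}^{r_{k-1}\times r_k}$ and $r_0=r_L=1$.
The least possible $r_k$ are the \emph{QTT ranks} of $B$.
If they are at most $r$, then $\mathcal{O}(Lr^2)$ numbers suffice to store $B$.

Our subject is the band circulant
\begin{equation}\label{eq:A}
A=\mathsf{circ}(a_0,\dots,a_{m-1},0,\dots,0,a_{-n},\dots,a_{-1})
=\sum_{\ell=-n}^{m-1}a_\ell P^\ell\in\mathbb{C}^{N\times N},
\end{equation}
where $m\ge1$, $n\ge0$, $m+n\le N$, and $P$ is the cyclic shift $(Px)_j=x_{(j-1)\bmod N}$.
Two polynomials are associated with it:
\[
g(z)=\sum_{\ell=-n}^{m-1}a_\ell z^{\ell+n},\qquad h(z)=z^{m+n-1}g(1/z).
\]
The main result of Vysotsky and Rakhuba~\cite[Corollary~3.3]{vr} is that the QTT ranks of $A^{-1}$ are at most $m+n$.
They assume that $m\ge2$, that $a_{-n}a_{m-1}\ne0$, and that $g$ has no roots on the unit circle.
Their proof inverts a biinfinite Toeplitz matrix by contour integrals, evaluates these at the roots of $g$ and $h$, and sums the result over all periods.
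It then bounds the ranks of circulants generated by exponential polynomials and counts the roots with their multiplicities.

We show that the entries of $A^{-1}$ are not needed.
Multiplying a circulant by $A\neq0$ replaces the columns of its unfolding matrix by moving linear combinations of $m+n$ consecutive vectors.
This can lower the rank by at most $m+n-1$.
Since $AA^{-1}=I$ has QTT ranks $1$, the bound $m+n$ follows for every invertible $A$ of the form~\eqref{eq:A} (Section~\ref{sec:ranks}).
The argument uses no roots, integrals or series, and has no case distinctions.

The rest of the paper is not used in this proof.
It shows that the explicit results of~\cite{vr} also have short proofs.
For invertible $A$ with $m\ge2$ and $a_{-n}a_{m-1}\ne0$, we obtain the entries of $A^{-1}$ from the residues of one rational function (Section~\ref{sec:entries}).
Under the same assumptions, we obtain QTT cores from the law of exponents, with multiple roots allowed (Section~\ref{sec:explicit}).
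Finally, we show that the bound $m+n$ can be attained, and we bound the ranks of pseudoinverses (Section~\ref{sec:examples}).

\emph{Related work.}
The closest work is~\cite{vr}, to which the bound, the formula for the entries and the cores for simple roots are due.
We also take from the proof of~\cite[Theorem~3.1]{vr} the observation that the entries of an unfolded circulant depend only on two index differences.
Oseledets, Tyrtyshnikov and Zamarashkin~\cite{otz} described QTT representations through common bases of blocks, and bounded the ranks of inverses of band Toeplitz matrices.
Kazeev, Khoromskij and Tyrtyshnikov~\cite{kkt} built a QTT representation of a circulant from one of its first column, at the cost of doubling the ranks.
More recently, Rohshap et al.~\cite{rohshap} used cyclic reduction to study the QTT ranks of the first column of $A^{-1}$ for symmetric $A$.

Reading $AA^{-1}=I$ as a linear recurrence is a known way to compute the inverse; see~\cite{searle,wang}.
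The formula for the entries in the case of simple roots appears in~\cite{lin}.
Evaluating sums over roots of unity by residues is classical; see, e.g.,~\cite{berndt}.
We know of no earlier proof of the bound $m+n$ other than that in~\cite{vr}.

\section{QTT rank bounds}\label{sec:ranks}

This section contains the proof of the main result, Corollary~\ref{cor:main}.
Let $N=2^L$, $1\le k<L$ and $M=2^{L-k}$.
The $k$-th \emph{unfolding} of $B\in\mathbb{C}^{N\times N}$ is the matrix $\widehat B_k$ with the entries
\[
(\widehat B_k)_{(p,q),(i,j)}=B_{pM+i,\;qM+j},\qquad 0\le p,q<2^k,\quad 0\le i,j<M.
\]
Put $r_k(B)=\rank\widehat B_k$.
As in~\cite{vr}, we use the standard description of QTT ranks by unfoldings.

\begin{lemma}[\cite{tt}]\label{lm:unfolding}
Every nonzero $B\in\mathbb{C}^{N\times N}$ has a QTT representation with the ranks $r_1(B),\dots,r_{L-1}(B)$, and none of these ranks can be lowered.
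\end{lemma}
\begin{proof}
The usual argument is recalled in Appendix~\ref{app:ranks}.
\end{proof}

We extend the first column $b$ of a circulant $B$ to an $N$-periodic sequence on $\mathbb{Z}$, so that $B_{i,j}=b_{i-j}$.
By~\eqref{eq:A}, the product $AB$ is then the circulant generated by
\begin{equation}\label{eq:conv}
c_j=\sum_{\ell=-n}^{m-1}a_\ell\,b_{j-\ell},\qquad j\in\mathbb{Z}.
\end{equation}

\begin{theorem}\label{thm:ranks}
Let $N=2^L$, let $A\ne0$ be of the form~\eqref{eq:A}, and let $B\in\mathbb{C}^{N\times N}$ be a circulant. Then
\[
r_k(B)\le r_k(AB)+m+n-1,\qquad k=1,\dots,L-1.
\]
\end{theorem}
\begin{proof}
Put $d=m+n-1$.
For $t\in\mathbb{Z}$, let $x_t$ and $y_t$ be the column vectors whose $(p,q)$-th entries are $b_{(p-q)M+t}$ and $c_{(p-q)M+t}$, respectively.
Column $(i,j)$ of the $k$-th unfolding is $x_{i-j}$ for $B$ and $y_{i-j}$ for $AB$, and $i-j$ ranges from $1-M$ to $M-1$.
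Hence the matrices
\[
X=\begin{bmatrix}x_{1-M-(m-1)}&\cdots&x_{M-1+n}\end{bmatrix},\qquad
Y=\begin{bmatrix}y_{1-M}&\cdots&y_{M-1}\end{bmatrix}
\]
satisfy $r_k(B)\le\rank X$ and $r_k(AB)=\rank Y$.
By~\eqref{eq:conv} we have $y_t=\sum_\ell a_\ell x_{t-\ell}$, that is,
\[
Y=XT,\qquad
T=\begin{bmatrix}
a_{m-1}&&\\
\vdots&\ddots&\\
a_{-n}&&a_{m-1}\\
&\ddots&\vdots\\
&&a_{-n}
\end{bmatrix}\in\mathbb{C}^{(2M-1+d)\times(2M-1)}.
\]
The columns of $T$ are linearly independent, because their first nonzero entries lie in different rows.
Append $d$ columns to obtain an invertible matrix $[\,T\ \ T'\,]$. Then
\[
r_k(B)\le\rank X=\rank\,[\,Y\ \ XT'\,]\le r_k(AB)+d.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Let $A\in\mathbb{C}^{2^L\times2^L}$ be any invertible circulant of the form~\eqref{eq:A}.
Then $A^{-1}$ has a QTT representation with all ranks at most $m+n$.
\end{corollary}
\begin{proof}
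The matrix $A^{-1}$ commutes with $P$, so it is a circulant.
The unfoldings of $AA^{-1}=I$ have the entries $\delta_{pq}\delta_{ij}$, so $r_k(I)=1$.
Apply Theorem~\ref{thm:ranks} and Lemma~\ref{lm:unfolding} to $B=A^{-1}$.
\end{proof}

This contains~\cite[Corollary~3.3]{vr}.
Indeed, for each $\omega$ with $\omega^N=1$, the vector $(\omega^{-j})_j$ is an eigenvector of $A$:
\begin{equation}\label{eq:eig}
\sum_{\ell=-n}^{m-1}a_\ell\,\omega^{-(j-\ell)}=\omega^{-n}g(\omega)\,\omega^{-j}.
\end{equation}
These $N$ vectors form an orthogonal basis.
So $A$ is invertible exactly when $g$ vanishes at no $N$-th root of unity, and in particular when $g$ has no roots on the unit circle.

\section{Entries of the circulant inverse}\label{sec:entries}

We now derive the formula of~\cite[Theorem~2.1]{vr}, allowing roots on the unit circle as long as $A$ is invertible.
In this section $N$ need not be a power of two.
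We write $e^{\underline{\mu}}=e(e-1)\cdots(e-\mu+1)$, with $e^{\underline{0}}=1$.

\begin{theorem}\label{thm:entries}
Let $A$ be an invertible circulant of the form~\eqref{eq:A} with $m\ge2$ and $a_{-n}a_{m-1}\ne0$.
Let $z_1,\dots,z_s$ be the distinct roots of $g$ with $|z_k|\le1$, and let $w_1,\dots,w_{s'}$ be the distinct roots of $h$ with $|w_k|<1$.
Denote their multiplicities by $p_k$ and $q_k$, and put $g_k(z)=g(z)/(z-z_k)^{p_k}$, $h_k(z)=h(z)/(z-w_k)^{q_k}$.
Then, for $0\le j<N$, the first column of $A^{-1}$ is given by
\begin{equation}\label{eq:entries}
b_j=\sum_{k=1}^{s}\sum_{\mu=0}^{p_k-1}c_{g,k,\mu}\,(N-j+n-1)^{\underline{\mu}}\,z_k^{N-j+n-1-\mu}
+\sum_{k=1}^{s'}\sum_{\mu=0}^{q_k-1}c_{h,k,\mu}\,(j+m-2)^{\underline{\mu}}\,w_k^{j+m-2-\mu},
\end{equation}
where
\[
c_{g,k,\mu}=\sum_{p=\mu}^{p_k-1}\frac{1}{\mu!\,(p-\mu)!\,(p_k-1-p)!}
\left.\left(\frac1{g_k(z)}\right)^{(p_k-1-p)}\left(\frac1{1-z^N}\right)^{(p-\mu)}\right|_{z=z_k},
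\]
and $c_{h,k,\mu}$ is the same expression with $h_k,w_k,q_k$ in place of $g_k,z_k,p_k$.
\end{theorem}
\begin{proof}
The first column of $I$ has the entries $\frac1N\sum_{\omega^N=1}\omega^{-j}$, so~\eqref{eq:eig} gives
\[
b_j=\frac1N\sum_{\omega^N=1}\frac{\omega^{n-j}}{g(\omega)}
=-\sum_{\omega^N=1}\Res_{z=\omega}R(z),
\qquad R(z)=\frac{z^{N-j+n-1}}{g(z)(1-z^N)}.
\]
For $0\le j<N$, the function $R$ is regular at $0$ and is $\mathcal{O}(|z|^{-j-m})$ at infinity.
Since $j+m\ge2$, its residues add up to zero.
Thus $b_j$ is the sum of the residues of $R$ at the roots of $g$, which are the points $z_k$ and $1/w_k$.
At the latter we substitute $z=1/w$, which replaces $R(z)$ by $-w^{-2}R(1/w)$. This gives
\[
b_j=\sum_{k=1}^{s}\Res_{z=z_k}\frac{z^{N-j+n-1}}{g(z)(1-z^N)}
+\sum_{k=1}^{s'}\Res_{w=w_k}\frac{w^{j+m-2}}{h(w)(1-w^N)}.
\]
The residue at $z_k$ is the coefficient of $(z-z_k)^{p_k-1}$ in the product of the Taylor series of $z^{N-j+n-1}$, $1/(1-z^N)$ and $1/g_k(z)$.
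Taking the terms of orders $\mu$, $p-\mu$ and $p_k-1-p$ from these three factors, we get the first sum in~\eqref{eq:entries}.
The residues at $w_k$ give the second sum in the same way.
\end{proof}

\begin{corollary}\label{cor:simple}
If, in Theorem~\ref{thm:entries}, all roots of $g$ are simple, then
\[
b_j=\sum_{k=1}^{s}\frac{z_k^{N-j+n-1}}{g'(z_k)(1-z_k^N)}
+\sum_{k=1}^{s'}\frac{w_k^{j+m-2}}{h'(w_k)(1-w_k^N)},\qquad 0\le j<N.
\]
\end{corollary}

\begin{remark}
The numerical factor in $c_{g,k,\mu}$ equals $\frac1{(p_k-1)!}\binom{p_k-1}{p}\binom{p}{\mu}$, which is its form in~\cite[Theorem~2.1]{vr}.
That statement writes $g_k$ and $h_k$ as products over the other roots.
We use the quotients, which include the leading coefficients, as do its proof and~\cite[Corollary~2.1]{vr}.
\end{remark}

\section{Explicit QTT cores}\label{sec:explicit}

Formula~\eqref{eq:entries} contains the powers $w_k^j$ and $z_k^{N-j}$.
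To treat them together, fix square matrices $W$ and $Z$ whose orders add up to $r$ (one of them may be empty), and put
\[
E(\sigma,\tau)=\diag(W^\sigma,Z^\tau),\qquad \sigma,\tau=0,1,2,\dots
\]
The only property we need is
\begin{equation}\label{eq:law}
E(\sigma,\tau)\,E(\sigma',\tau')=E(\sigma+\sigma',\tau+\tau').
\end{equation}

\begin{proposition}\label{prop:cores}
Let $N=2^L$ with $L\ge2$, let $u,v\in\mathbb{C}^r$, and let $B\in\mathbb{C}^{N\times N}$ be a circulant with $b_j=u^\top E(j,N-j)\,v$ for $0<j<N$.
For $k=1,\dots,L$ and $M=2^{L-k}$, define
\[
Q_k(0)=\begin{bmatrix}1&0\\0&E(M,M)\end{bmatrix},\quad
Q_k(1)=\begin{bmatrix}0&u^\top E(0,N-2M)\\0&E(2M,0)\end{bmatrix},\quad
Q_k(-1)=\begin{bmatrix}0&u^\top E(N-2M,0)\\0&E(0,2M)\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:cores}
B_{i,j}=\begin{bmatrix}\delta_{i_1j_1}&1-\delta_{i_1j_1}\end{bmatrix}
\begin{bmatrix}1&0\\0&u^\top\end{bmatrix}
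Q_2(i_2-j_2)\cdots Q_L(i_L-j_L)
\begin{bmatrix}b_0\\E(1,1)\,v\end{bmatrix}.
\end{equation}
With the two constant factors absorbed into $Q_2$ and $Q_L$, this is a QTT representation with the ranks $(2,r+1,\dots,r+1)$.
\end{proposition}
\begin{proof}
For $0\le k\le L$ and $|t|<M=2^{L-k}$, put
\[
\varphi_k(t)=\begin{bmatrix}b_t\\E(M+t,M-t)\,v\end{bmatrix}.
\]
We claim that $\varphi_{k-1}(\varepsilon M+t)=Q_k(\varepsilon)\varphi_k(t)$ for $k\ge1$ and $\varepsilon\in\{0,1,-1\}$.
In the lower block this is~\eqref{eq:law}.
In the first entry it is trivial for $\varepsilon=0$, and for $\varepsilon=\pm1$ it follows from~\eqref{eq:law} and
\[
b_{M+t}=u^\top E(M+t,N-M-t)\,v,\qquad b_{-M+t}=b_{N-M+t}=u^\top E(N-M+t,M-t)\,v.
\]
These hold because $M+t$ and $N-M+t$ lie strictly between $0$ and $N$.

Applying the claim $L$ times to $i-j=\sum_k(i_k-j_k)2^{L-k}$, we get
\[
\varphi_0(i-j)=Q_1(i_1-j_1)\cdots Q_L(i_L-j_L)\,\varphi_L(0).
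\]
The first entry of this identity is~\eqref{eq:cores}, since $N-2M=0$ for $k=1$.
\end{proof}

Take $W=\diag(w_k)$ and $Z=\diag(z_k)$, let $u$ consist of ones, and let $v$ list numbers $\alpha_k$ followed by numbers $\beta_k$.
Then $b_j=\sum_k\alpha_kw_k^j+\sum_k\beta_kz_k^{N-j}$, and we recover the representations derived in~\cite[Proposition~4.1 and Corollary~4.1]{vr}.
As there, no negative powers of $w_k$ or $z_k$ occur.
Triangular $W$ and $Z$ cover multiple roots.

\begin{corollary}
Let $A$ be as in Theorem~\ref{thm:entries}, with $N=2^L$ and $L\ge2$.
Then $A^{-1}$ has a representation~\eqref{eq:cores} with the ranks $(2,m+n,\dots,m+n)$.
\end{corollary}
\begin{proof}
In~\eqref{eq:entries}, a root $w_k$ contributes $w_k^j$ times a polynomial in $j$ of degree less than $q_k$.
Write this polynomial as $\sum_{\mu<q_k}\gamma_\mu\binom{j}{\mu}$.
Let $S$ be the $q_k\times q_k$ matrix with ones on the superdiagonal and zeros elsewhere.
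By the binomial theorem, the contribution equals
\[
(1,0,\dots,0)\,\bigl(w_k(I+S)\bigr)^j\,(\gamma_0,\dots,\gamma_{q_k-1})^\top.
\]
The same applies to $z_k$, with $N-j$ in place of $j$.
Collect these blocks into block diagonal matrices $W$ and $Z$, and the vectors into $u$ and $v$.
Proposition~\ref{prop:cores} now applies with $r=\deg g=m+n-1$.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, $N=2^L$.

\subsection{Circulants that attain the bound}

\begin{proposition}
Let $A$ be of the form~\eqref{eq:A} with $m\ge2$, and let $g$ have degree $d=m+n-1$ and $d$ distinct roots in the interval $(0,1)$.
Then $r_k(A^{-1})=m+n$ whenever $\min(2^k,2^{L-k})\ge m+n$.
\end{proposition}
\begin{proof}
The matrix $A$ is invertible by~\eqref{eq:eig}.
Corollary~\ref{cor:simple} gives $b_j=\sum_{\mu=1}^d\gamma_\mu z_\mu^{-j}$ for $0\le j<N$, with all $\gamma_\mu\ne0$.
The $k$-th unfolding contains the submatrix $(b_{pM+t})_{p,t}$, where $0\le p<2^k$ and $|t|<M=2^{L-k}$.
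Its rows with $p\ge1$ form the product
\[
(z_\mu^{-pM})_{p,\mu}\;\diag(\gamma_\mu)\;(z_\mu^{-t})_{\mu,t}.
\]
Both Vandermonde factors have rank $d$, and so does the product.
By~\eqref{eq:conv}, the functional $(\xi_t)_t\mapsto\sum_\ell a_\ell\xi_{-\ell}$ vanishes on these rows and equals $1$ on the row $p=0$.
Hence $r_k(A^{-1})\ge d+1$, and Corollary~\ref{cor:main} gives equality.
\end{proof}

\subsection{Pseudoinverses and the stiffness matrix}

\begin{proposition}\label{prop:pinv}
Let $A\ne0$ be of the form~\eqref{eq:A}, and let $\nu=\dim\ker A$.
Then the QTT ranks of the pseudoinverse $A^+$ are at most $m+n+\nu$.
\end{proposition}
\begin{proof}
Since $A$ is diagonal in the orthogonal basis of~\eqref{eq:eig}, the matrix $A^+$ is a circulant and
\[
(AA^+)_{i,j}=\delta_{ij}-\frac1N\sum_{\omega^N=1,\ g(\omega)=0}\omega^{j-i}.
\]
The sum has $\nu$ terms, each with unfoldings of rank one.
So $r_k(AA^+)\le1+\nu$, and Theorem~\ref{thm:ranks} applies to $B=A^+$.
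\end{proof}

For the stiffness matrix $A_S=\mathsf{circ}(2,-1,0,\dots,0,-1)$ we have $m=2$ and $n=\nu=1$.
The QTT ranks of $A_S^+$ are therefore at most $4$.
This bound was obtained in~\cite[Section~5.3]{vr} from an explicit formula for $A_S^+$.

\begin{thebibliography}{99}

\bibitem{berndt}
B.~C. Berndt and B.~P. Yeap.
Explicit evaluations and reciprocity theorems for finite trigonometric sums.
\emph{Adv. Appl. Math.}, 29:358--385, 2002.

\bibitem{kkt}
V.~A. Kazeev, B.~N. Khoromskij, and E.~E. Tyrtyshnikov.
Multilevel Toeplitz matrices generated by tensor-structured vectors and convolution with logarithmic complexity.
\emph{SIAM J. Sci. Comput.}, 35(3):A1511--A1536, 2013.

\bibitem{khor2011}
B.~N. Khoromskij.
$O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling.
\emph{Constr. Approx.}, 34(2):257--280, 2011.

\bibitem{lin}
Lin Fuyong.
The inverse of circulant matrix.
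\emph{Appl. Math. Comput.}, 217:8495--8503, 2011.

\bibitem{osel2010}
I.~V. Oseledets.
Approximation of $2^d\times2^d$ matrices using tensor decomposition.
\emph{SIAM J. Matrix Anal. Appl.}, 31(4):2130--2145, 2010.

\bibitem{tt}
I.~V. Oseledets.
Tensor-train decomposition.
\emph{SIAM J. Sci. Comput.}, 33(5):2295--2317, 2011.

\bibitem{otz}
I.~V. Oseledets, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
Tensor-train ranks for matrices and their inverses.
\emph{Comput. Methods Appl. Math.}, 11(3):394--403, 2011.

\bibitem{rohshap}
S.~Rohshap, J.-W. Li, A.~Lorenz, S.~Hasil, K.~Held, A.~Kauch, and M.~Wallerberger.
Entanglement across scales: Quantics tensor trains as a natural framework for renormalization.
arXiv:2507.19069, 2025.

\bibitem{searle}
S.~R. Searle.
On inverting circulant matrices.
\emph{Linear Algebra Appl.}, 25:77--89, 1979.

\bibitem{vr}
L.~Vysotsky and M.~Rakhuba.
Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices.
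\emph{Numer. Linear Algebra Appl.}, 30(3):e2461, 2023.
Statement numbers refer to arXiv:2205.04335.

\bibitem{wang}
C.~Wang, H.~Yu, and C.~Wang.
Efficient calculations for inverse of $k$-diagonal circulant matrices and cyclic banded matrices.
arXiv:2403.05048, 2024.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:ranks}}\label{app:ranks}

\begin{proof}[Proof of Lemma~\ref{lm:unfolding}]
For $0\le k\le L$, cut $B$ into blocks of size $M\times M$, where $M=2^{L-k}$, and let $V_k$ be their span.
The blocks are the rows of $\widehat B_k$, so $\dim V_k=r_k(B)$ for $0<k<L$.
Choose a basis of each $V_k$, taking $B$ for $V_0$ and the number $1$ for $V_L$.
Let $\Phi_k(i,j)$ be the column of the $(i,j)$-th entries of the basis matrices of $V_k$.

Each of the four quarters of a matrix in $V_{k-1}$ lies in $V_k$.
Hence there are matrices $G_k(\alpha,\beta)$, $\alpha,\beta\in\{0,1\}$, such that
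\[
\Phi_{k-1}(\alpha M+i,\beta M+j)=G_k(\alpha,\beta)\,\Phi_k(i,j),\qquad 0\le i,j<M.
\]
Starting from $\Phi_0(i,j)=B_{i,j}$ and using this for $k=1,\dots,L$, we obtain~\eqref{eq:qtt} with the stated ranks.
Conversely, splitting any product~\eqref{eq:qtt} after its $k$-th factor writes $\widehat B_k$ as a product of two matrices with inner dimension $r_k$.
Thus $r_k\ge r_k(B)$.
\end{proof}

\end{document}
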